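\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{op}[theorem]{Open Problem}
\numberwithin{equation}{section}

\title{The Buckley-Osthus model and the block preferential attachment model:
consistency without a limiting likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Guo, Tang and Tang on maximum likelihood
estimation in the Buckley-Osthus model and the block preferential attachment model.
In each model, strong consistency follows from one deterministic inequality and the
Azuma-Hoeffding bound. It needs no limit theorem for the degrees and no limiting
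likelihood. The proofs also give the almost sure rate $\sqrt{\log n/n}$.
Asymptotic normality in the Buckley-Osthus model is derived from the same computation.
\end{abstract}

\section{Introduction}

Many networks grow one node at a time, and newcomers favor nodes that are already well
connected. The {\em preferential attachment model} (PAM) \cite{BA99} is the standard
description of this mechanism. Fitting it to data is not a classical estimation problem,
because each new edge changes the law of all later ones.

Guo, Tang and Tang \cite{GTT} studied the maximum likelihood estimate (MLE) in two
versions of the PAM:
\begin{itemize}
\item the {\em Buckley-Osthus model} \cite{BO04}, where they showed that the MLE is
strongly consistent and asymptotically normal;
\item the {\em block preferential attachment model} (BPAM) with observed communities,
where they showed that it is strongly consistent.
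\end{itemize}
Their consistency proofs have three stages: find the limits of the degree statistics,
pass to a limiting likelihood, and show that it has only one maximizer.
For the BPAM, the first stage appeals to the stochastic approximation argument of
\cite{J13}; see also \cite{HS18}. The last stage is an analysis of a nonlinear system,
written out for three communities.
The closest work on models without communities also goes through the limiting degree
distribution. See \cite{GV17} for affine attachment, \cite{WWDR} for directed graphs,
and \cite{GV21} for general parametric attachment, treated by branching processes.
A community model with a single homophily parameter is studied in \cite{TZJ}.

Here we show that all three stages can be skipped. The scaled log-likelihood is already
curved at finite $n$, for a simple counting reason.
\begin{itemize}
\item In the Buckley-Osthus model, a node cannot be chosen for the second time before it
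is chosen for the first time.
\item In the BPAM, the total degree of a community is at least its size.
\end{itemize}
Its slope at the true parameter is essentially an average of bounded martingale
differences, hence small. Together these facts locate the maximizer.

Comparing slope and curvature without a limit for the design is a classical idea in
regression \cite{LW82, FK85, CHY99}. Our treatment of the BPAM views it as a conditional
logit model \cite{McF74}, as was proposed for growing networks in \cite{OBU19}.
The martingale property of the score, and its use for asymptotic normality, are as in
\cite{GV17, GTT}. What we add are the relations \eqref{eq:identity}, \eqref{eq:B} and
\eqref{eq:key}. They hold on the whole parameter set and reduce each consistency proof
to a few lines. No result of the papers above is used in the proofs.

The plan is the following.
\begin{itemize}
\item Section \ref{s2} recalls the models, states the theorems and proves them.
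\item Section \ref{s3} compares the arguments with the original ones and raises two
questions.
\end{itemize}
Two short lemmas and a boundary case are proved in the appendices.

\section{Models and main results}
\label{s2}

\subsection{Buckley-Osthus model}

At step $k \ge 1$, node $k$ arrives and is joined to a target $v \in \{1, \ldots, k\}$.
The choice $v = k$ creates a loop. Let $x_k(v)$ be the number of times that $v$ was the
target before step $k$. Thus $x_k(k) = 0$, and $x_k(v) + 1$ is the current degree of $v$
if $v < k$. For a parameter $a > 0$, the rule is
\begin{equation}
\label{eq:BO}
\mathbb{P}(k \mbox{ chooses } v \mid \mathcal{F}_{k-1})
= \frac{a + x_k(v)}{(a+1)k - 1}, \qquad 1 \le v \le k,
\end{equation}
where $\mathcal{F}_k$ is the history of the first $k$ steps.
Let $X_k$ be the value of $x_k$ at the chosen target. Up to an additive constant, the
log-likelihood divided by $n$ is
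\begin{equation}
\label{eq:lBO}
\ell^{BO}_n(a) := \frac1n \sum_{k=1}^n \log \frac{a + X_k}{a + 1 - 1/k}.
\end{equation}
A node of final degree $d$ contributes the values $0, \ldots, d-2$ to the list
$X_1, \ldots, X_n$, so \eqref{eq:lBO} is the criterion (2.8) of \cite{GTT}.

\subsection{Block preferential attachment model}

Now node $k$ carries a label $l_k \in \{1, \ldots, K\}$, its community, drawn from a law
$\pi$ independently of the past. Let $\gamma$ be a symmetric $K \times K$ matrix.
Node $k$ chooses its target with probability proportional to a weight. The weight of
$v < k$ is $\gamma_{l_k l_v}$ times the current degree of $v$, and the weight of $k$
itself is $\gamma_{l_k l_k}$. We write
\begin{itemize}
\item $t_k$ for the label of the target of node $k$;
\item $T_j^k$ for the size of community $j$ after step $k$;
\item $N_j^k$ for its total degree after step $k$.
\end{itemize}
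Up to an additive constant, the log-likelihood divided by $n$ is
$\frac1n \sum_j T^n_j \log \pi_j + \ell_n^{BPA}(\gamma)$, where
\begin{equation}
\label{eq:lBPA}
\ell_n^{BPA}(\gamma) := \frac1n \sum_{k=2}^n
\log \frac{\gamma_{l_k t_k}}{\sum_j \gamma_{l_k j} w_k(j)}
\end{equation}
and $w_k(j) = N_j^{k-1} + \one\{j = l_k\}$. We call these the {\em exact weights}.
The criterion (2.15) of \cite{GTT} is, up to a constant, \eqref{eq:lBPA} with the
{\em loop-free weights} $w_k(j) = N_j^{k-1}$. Here each edge is counted once, and the
first step is left out, as it carries no information on $\gamma$.
We treat both choices of weights together.

\subsection{Theoretical results}

Theorems \ref{thm:BO}--\ref{thm:BPA} are the theorems with the same numbers in
\cite{GTT}, with rates added. Put $r_n := \sqrt{\log n / n}$. Constants in almost sure
$O(\cdot)$ bounds may be random.

For the Buckley-Osthus model, let $a_0$ be the true parameter, and let $\widehat a_n$
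maximize $\ell_n^{BO}$ over $\mathcal{D} := [\varepsilon, M] \subset (0, \infty)$.

\begin{theorem}
\label{thm:BO}
If $a_0 \in \mathcal{D}$, then $\widehat a_n - a_0 = O(r_n)$ almost surely.
\end{theorem}

Write $a^{(j)} := a(a+1) \cdots (a+j-1)$, with $a^{(0)} := 1$, and set
\begin{equation*}
p_j := \frac{(a_0+1)\, a_0^{(j-1)}}{(2a_0+1)^{(j)}}, \qquad
p_{>j} := \sum_{i > j} p_i, \qquad
m_s := \sum_{j \ge 0} \frac{p_{>j+1}}{(a_0+j)^s} \quad (s = 1, 2).
\end{equation*}

\begin{theorem}
\label{thm:CLT}
If $\varepsilon < a_0 < M$, then
$\sqrt n (\widehat a_n - a_0) \stackrel{(d)}{\longrightarrow}
\mathcal{N}(0, \sigma^2/\beta^2)$, where
\begin{equation*}
\sigma^2 := m_2 - \frac{2 m_1}{a_0+1} + \frac{1}{(a_0+1)^2}, \qquad
\beta := m_2 - \frac{1}{(a_0+1)^2}.
\end{equation*}
Moreover, $\sigma^2 = \beta > 0$.
\end{theorem}

That $a_0$ is interior is implicit in \cite{GTT}. It is necessary, since at an endpoint
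$\widehat a_n - a_0$ cannot change sign.

For the BPAM, let $(\pi^0, \gamma^0)$ be the true parameter. We assume throughout that
$\pi_* := \min_j \pi_j^0 > 0$, that is, all $K$ communities occur.
The model determines $\gamma$ only up to a scalar, so a normalization is needed.
Let $\mathcal{S}$ be the set of symmetric matrices with positive entries, normalized in
one of the two ways that appear in \cite{GTT}: all row sums equal $1$, or
$\gamma_{11} = 1$. The MLE of $\pi$ is the vector of frequencies
$\widehat\pi_n = (T_j^n/n)_j$. Let $\widehat\gamma_n$ be any maximizer of $\ell_n^{BPA}$
over $\mathcal{S}$.

\begin{theorem}
\label{thm:BPA}
Let $\gamma^0 \in \mathcal{S}$, and take either choice of weights. Almost surely,
$\widehat\gamma_n$ exists for all large $n$, and
\begin{equation*}
\widehat\pi_n - \pi^0 = O(r_n), \qquad \widehat\gamma_n - \gamma^0 = O(r_n).
\end{equation*}
\end{theorem}

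The proof shows that, for large $n$, $\ell_n^{BPA}$ tends to $-\infty$ at the boundary of
$\mathcal{S}$. So it makes no difference whether matrices with zero entries are admitted
as candidates.

The argument in \cite{GTT} tacitly takes $\gamma^0$ itself to be positive. For
completeness we also cover zeros. The diagonal must stay positive for the attachment rule
to be defined at every step. A term of \eqref{eq:lBPA} with zero numerator is read as
$-\infty$.

\begin{proposition}
\label{prop:zero}
Let $\gamma^0$ be a symmetric stochastic matrix with positive diagonal. Take the exact
weights, or take the loop-free weights and keep in \eqref{eq:lBPA} only the steps at which
all communities are already present. Almost surely, every sequence of maximizers over all
symmetric stochastic matrices converges to $\gamma^0$.
\end{proposition}

Without this restriction the loop-free criterion need not define an estimate.
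If $K = 3$, $\gamma^0$ is the identity and $(l_1, l_2) = (1,2)$, it equals $+\infty$ at
every $\gamma$ with positive diagonal and $\gamma_{12} = 0$.

\subsection{Proofs of the theorems}

We use two standard facts about martingale differences $\xi_1, \xi_2, \ldots$ that are
bounded by a constant.
\begin{itemize}
\item[(A)] Almost surely, $\frac1n \sum_{k \le n} \xi_k = O(r_n)$. This follows from the
Azuma-Hoeffding inequality and the Borel-Cantelli lemma.
\item[(B)] If $\frac1n \sum_{k \le n} \xi_k^2$ tends almost surely to a constant $v$, then
$n^{-1/2} \sum_{k \le n} \xi_k$ converges in law to $\mathcal{N}(0, v)$
\cite[Theorem 3.2]{HH80}.
\end{itemize}
Fact (B) is needed only for Theorem \ref{thm:CLT}. We drop the superscripts of $\ell_n$,
and take the Buckley-Osthus model first.

\begin{proof}[Proof of Theorem \ref{thm:BO}]
Put
\begin{equation*}
f_k(a) := \frac{1}{a+X_k} - \frac{1}{a+1-1/k}, \qquad
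g_k(a) := \frac{1}{a+X_k} - \frac{1}{a+1}.
\end{equation*}
Then $\ell_n' = \frac1n \sum_k f_k$, and $|f_k - g_k| \le 1/(\varepsilon k)$ on
$\mathcal{D}$. Since
\begin{equation*}
(a+1)^2 g_k(a) = 1 - X_k + \frac{(1-X_k)^2}{a+X_k},
\end{equation*}
we have, uniformly in $a \in \mathcal{D}$,
\begin{equation}
\label{eq:identity}
(a+1)^2 \ell_n'(a) = (a_0+1)^2 \ell_n'(a_0) - (a - a_0) B_n(a)
+ O\Big(\frac{\log n}{n}\Big),
\end{equation}
where
\begin{equation}
\label{eq:B}
B_n(a) := \frac1n \sum_{k=1}^n \frac{(1-X_k)^2}{(a+X_k)(a_0+X_k)}
\ \ge\ \frac{1}{2(M+2)^2}.
\end{equation}
To see the inequality, note that each step with $X_k = 1$ is preceded by a step with the
same target and value $0$. So at least half of the steps have $X_k \ne 1$. At those steps
$|1 - X_k|/(a + X_k) \ge 1/(M+2)$ for all $a \in \mathcal{D}$.

By \eqref{eq:BO},
$\mathbb{E}[(a_0+X_k)^{-1} \mid \mathcal{F}_{k-1}] = k/((a_0+1)k-1)$.
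Hence the $f_k(a_0)$ are martingale differences, bounded by $1/a_0$, and (A) gives
$\ell_n'(a_0) = O(r_n)$. A maximizer over an interval containing $a_0$ satisfies
$(\widehat a_n - a_0)\, \ell_n'(\widehat a_n) \ge 0$. Taking $a = \widehat a_n$ in
\eqref{eq:identity} and multiplying by the sign of $\widehat a_n - a_0$, we get
\begin{equation*}
\frac{|\widehat a_n - a_0|}{2(M+2)^2}
\le (a_0+1)^2 |\ell_n'(a_0)| + O\Big(\frac{\log n}{n}\Big) = O(r_n). \qedhere
\end{equation*}
\end{proof}

The factor $(a+1)^2$ turns $\ell_n'$ into the derivative with respect to $a/(a+1)$.
This is the limiting weight of uniform attachment in the familiar description of
\eqref{eq:BO} as a mixture of uniform and preferential choices.

The variance in Theorem \ref{thm:CLT} is expressed through the limiting degree law, so we
need that law here, and only here. It is well known; Appendix \ref{appA} has a short proof.

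\begin{lemma}
\label{lem:freq}
For each $j \ge 0$, $\frac1n \#\{k \le n : X_k = j\} \to p_{>j+1}$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
For $s = 1, 2$, Lemma \ref{lem:freq} gives $\frac1n \sum_k (a_0+X_k)^{-s} \to m_s$ almost
surely, because the terms with $X_k > J$ contribute at most $(a_0+J)^{-s}$.
With $s = 1$, the limit $\ell_n'(a_0) \to 0$ shows that $m_1 = 1/(a_0+1)$.
Hence $\sigma^2 = \beta$. Expanding the square gives
\begin{equation*}
\frac{B_n(a_0)}{(a_0+1)^2} = \frac1n \sum_{k=1}^n g_k(a_0)^2 \longrightarrow \sigma^2
\quad a.s.,
\end{equation*}
and $\sigma^2 > 0$ by \eqref{eq:B}. The same limit holds with $f_k$ in place of $g_k$.
By (B), $\sqrt n\, \ell_n'(a_0)$ converges in law to $\mathcal{N}(0, \sigma^2)$.

A term by term comparison shows that $B_n(\widehat a_n)/B_n(a_0)$ lies between $1$ and
$a_0/\widehat a_n$, so it tends to $1$. For large $n$, $\widehat a_n$ is interior and
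$\ell_n'(\widehat a_n) = 0$. Then \eqref{eq:identity} reads
\begin{equation*}
\sqrt n (\widehat a_n - a_0) = \frac{\sqrt n\, \ell_n'(a_0) + o(1)}{\sigma^2 + o(1)}.
\end{equation*}
The limit law is $\mathcal{N}(0, 1/\sigma^2) = \mathcal{N}(0, \sigma^2/\beta^2)$.
\end{proof}

We turn to the BPAM. For a vector $x$, let $\osc x := \max_j x_j - \min_j x_j$. Put
\begin{equation*}
\psi(y) := \log\cosh(y/2).
\end{equation*}
Since $\psi$ is strictly convex and $\psi(0) = 0$, the ratio $\psi(y)/y$ is increasing on
$(0, \infty)$. It is asymptotic to $y/8$ at $0$ and tends to $1/2$ at infinity.
We need Jensen's inequality with a remainder. This is an instance of the lower bounds in
\cite{D06}, and is proved in Appendix \ref{appB}.

\begin{lemma}
\label{lem:jensen}
For every probability vector $q$ and every real vector $x$ of the same length,
\begin{equation*}
\log \sum_j q(j) e^{x_j} \ \ge\ \sum_j q(j) x_j + 2 \big(\min_j q(j)\big)\, \psi(\osc x).
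\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:BPA}]
The labels are i.i.d., so (A) gives $T_j^n/n - \pi_j^0 = O(r_n)$. This is the claim on
$\widehat\pi_n$. For $\gamma \in \mathcal{S}$, set
\begin{equation*}
u_{ij} := \log \frac{\gamma_{ij}}{\gamma^0_{ij}}, \qquad
\Delta := \max_i \osc u_i, \qquad
q_k(j) := \frac{\gamma^0_{l_k j} w_k(j)}{\sum_h \gamma^0_{l_k h} w_k(h)},
\end{equation*}
where $u_i$ is row $i$ of $u$. By symmetry any two rows of $u$ share a value, so any two
entries differ by at most $2\Delta$. By the normalization, the entries are neither all
positive nor all negative. Hence
\begin{equation}
\label{eq:norm}
\max_{i,j} |u_{ij}| \le 2\Delta.
\end{equation}
Lemma \ref{lem:jensen}, applied at each step, gives
\begin{align}
\ell_n(\gamma) - \ell_n(\gamma^0)
&= \frac1n \sum_{k=2}^n \Big( u_{l_k t_k} - \log \sum_j q_k(j) e^{u_{l_k j}} \Big)
\notag \\
&\le \sum_{i,j} D^n_{ij} u_{ij} - \sum_i A_i^n\, \psi(\osc u_i), \label{eq:split}
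\end{align}
where, with sums over $2 \le k \le n$,
\begin{equation*}
D_{ij}^n := \frac1n \sum_{k:\, l_k = i} \big( \one\{t_k = j\} - q_k(j) \big), \qquad
A_i^n := \frac2n \sum_{k:\, l_k = i} \min_j q_k(j).
\end{equation*}
These coefficients do not depend on $\gamma$. To bound them, let
$\kappa := \min_{i,j} \gamma^0_{ij} / \max_{i,j} \gamma^0_{ij}$.
\begin{itemize}
\item With the exact weights, $q_k$ is the law of $t_k$ given $\mathcal{F}_{k-1}$ and
$l_k$. With the loop-free weights, it is that law conditioned on no loop at step $k$.
The two differ by at most the probability of a loop, which is at most
$1/(2\kappa(k-1))$. In both cases (A) gives $\eta_n := \sum_{i,j} |D_{ij}^n| = O(r_n)$.
\item Every node has degree at least one, so $w_k(j) \ge T_j^{k-1}$. Also
$\sum_j w_k(j) \le 2k$. Hence $q_k(j) \ge \kappa T_j^{k-1}/(2k) \to \kappa\pi^0_j/2$.
The steps with $l_k = i$ have density $\pi_i^0$, so
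$A_i^n \ge c := \kappa \pi_*^2/2$ for all $i$ and all large $n$.
\end{itemize}
Each row of $D^n$ sums to zero, so $u_{ij}$ may be replaced by $u_{ij} - u_{i1}$ in the
first sum of \eqref{eq:split}. Thus, almost surely, for all large $n$,
\begin{equation}
\label{eq:key}
\ell_n(\gamma) - \ell_n(\gamma^0) \le \eta_n \Delta - c\, \psi(\Delta)
\qquad \mbox{for all } \gamma \in \mathcal{S}.
\end{equation}

Once $\eta_n < c/2$, the right side tends to $-\infty$ as $\Delta \to \infty$.
By \eqref{eq:norm}, the sets $\{\gamma \in \mathcal{S} : \Delta \le R\}$ are compact, so
the maximum is attained. At a maximizer the left side of \eqref{eq:key} is nonnegative.
So either $\Delta = 0$ or $\psi(\Delta)/\Delta \le \eta_n/c$. This forces
$\Delta = O(\eta_n) = O(r_n)$, and \eqref{eq:norm} completes the proof.
\end{proof}

\section{Conclusion and discussion}
\label{s3}

We have proved the three theorems of \cite{GTT} directly from the likelihood at time $n$.
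For the Buckley-Osthus model, \eqref{eq:identity} and \eqref{eq:B} replace the uniform
convergence of the score, the sign analysis of its limit, and the Taylor expansion with
its second derivative estimate. For the BPAM, \eqref{eq:key} replaces the convergence of
the degree sums and edge counts (Proposition 2.8 there) and the uniqueness of the limiting
maximizer (Lemma 2.9 there). The argument is the same for every $K$, and it never asks
whether $N_j^n/n$ converges.

The constant $c$ in \eqref{eq:key} is explicit, but it deteriorates when some community is
small. This suggests a quantitative question.

\begin{op}
How fast may $K$ grow with $n$ if the ratios $\widehat\gamma_{ij}/\gamma^0_{ij}$ are to
tend to $1$ uniformly?
\end{op}

Our proof also needs the labels to be observed. Summing over hidden labels destroys the
form \eqref{eq:split}, so the following question of \cite{GTT} is not addressed here.

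\begin{op}
With hidden labels, does maximum likelihood recover $(\pi^0, \gamma^0)$ up to relabeling
whenever the parameter is identifiable?
\end{op}

\appendix

\section{Proof of Lemma \ref{lem:freq}}
\label{appA}

Put $c_j := (a_0+j)/(a_0+1)$ and $b_j := a_0^{(j+1)}/(2a_0+1)^{(j+1)}$, so that
$b_{-1} = 1$. From $b_j/b_{j-1} = 1 - (a_0+1)/(2a_0+1+j)$ we get
\begin{equation*}
b_j = c_j (b_{j-1} - b_j), \qquad b_{j-1} - b_j = p_{j+1}, \qquad b_j \to 0.
\end{equation*}
In particular $b_j = p_{>j+1}$.

Let $Y_j^n := \#\{k \le n : X_k = j\}$ for $j \ge 0$, and $Y_{-1}^n := n$.
A node is the target of a step with $X_k = j$ exactly when it is chosen for the $(j+1)$st
time. So $Y_j^n$ counts the nodes chosen more than $j$ times by time $n$, as observed in
\cite{GVCH}. The number of $v \le k$ with $x_k(v) = j$ is therefore
$Y_{j-1}^k - Y_j^k + O(1)$. For fixed $j \ge 0$, \eqref{eq:BO} gives
$\mathbb{P}(X_k = j \mid \mathcal{F}_{k-1}) = c_j (Y_{j-1}^k - Y_j^k)/k + O(1/k)$.
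By (A),
\begin{equation}
\label{eq:cesaro}
\frac{Y_j^n}{n} = \frac{c_j}{n} \sum_{k=1}^n \frac{Y_{j-1}^k - Y_j^k}{k} + o(1)
\quad a.s.
\end{equation}

We show that $Y_j^n/n \to b_j$ by induction on $j$, the case $j = -1$ being trivial.
Let $z_n := Y_j^n/n - b_j$ and $S_n := z_1 + \cdots + z_n$. By \eqref{eq:cesaro} and the
induction hypothesis, $e_n := z_n + c_j S_n/n \to 0$.
Since $(1 + c_j/n) S_n = S_{n-1} + e_n$, we have $|S_n| \le |S_{n-1}| + |e_n|$.
Hence $S_n = o(n)$, and so $z_n \to 0$. (This last step is a case of Mercer's theorem on
Ces\`aro means; see \cite{H49}.) \qed

\section{Proof of Lemma \ref{lem:jensen}}
\label{appB}

We may assume that $x$ is not constant. Let $x_r$ and $x_s$ be its largest and smallest
entries, and put $\delta := \min_j q(j)$ and
\begin{equation*}
y := \log \frac{e^{x_r} + e^{x_s}}{2} = \frac{x_r + x_s}{2} + \psi(\osc x).
\end{equation*}
Take the law with mass $q(j)$ at $x_j$, and move mass $\delta$ from each of $x_r$ and
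$x_s$ to $y$. This leaves the mean of the exponential unchanged, and raises the mean by
$2\delta\, \psi(\osc x)$. Jensen's inequality for the new law is the claim. \qed

\section{Proof of Proposition \ref{prop:zero}}

Let $J_i := \{j : \gamma^0_{ij} > 0\}$. Then $q_k$ is supported on $J_{l_k}$, and
$t_k \in J_{l_k}$ almost surely. We follow the proof of Theorem \ref{thm:BPA}, taking
minima and oscillations in row $i$ over $J_i$, and letting $\kappa$ be the smallest
positive entry of $\gamma^0$. A loop at step $k$ has conditional probability at most
$1/(1 + T^{k-1}_{l_k}) \to 0$. So, as before, $\eta_n \to 0$ and $A_i^n \ge c$ for large
$n$.

For $j \in J_i$, the frequency of steps with $(l_k, t_k) = (i,j)$ is at least
$D_{ij}^n + A_i^n/2$, which is eventually positive. From then on, a maximizer $\gamma$ has
$\gamma_{ij} > 0$ for all $j \in J_i$, and these $u_{ij}$ are finite.

Let $\mu_i := \sum_{j \notin J_i} \gamma_{ij}$. At a step with $l_k = i$, the indices
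$j \notin J_i$ make up a fraction $\rho_k \ge \mu_i \min_j T_j^{k-1}/(2k)$ of the
denominator in \eqref{eq:lBPA}. The $k$th term equals its value with those indices
deleted, plus $\log(1 - \rho_k) \le -\rho_k$. The derivation of \eqref{eq:key} applies
after the deletion. Hence, for large $n$, every maximizer satisfies
\begin{equation*}
0 \le \ell_n(\gamma) - \ell_n(\gamma^0)
\le \eta_n \Delta - c\, \psi(\Delta) - \frac{\pi_*^2}{4} \sum_i \mu_i.
\end{equation*}
This gives first $\Delta \to 0$, and then $\mu_i \to 0$. Finally,
$\sum_{j \in J_i} \gamma^0_{ij} e^{u_{ij}} = 1 - \mu_i$ and
$\sum_{j \in J_i} \gamma^0_{ij} = 1$. So $|u_{ij} - \log(1 - \mu_i)| \le \Delta$ for
$j \in J_i$, and the maximizers converge to $\gamma^0$. \qed

\end{document}
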